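# Sharp Limits of Decaying Sensitivity for Nonlinear Optimal Control Problems with Degenerate State Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** For decoupled nonlinear subsystems with a positive definite quadratic cost, Grüne and Sperl proved that the optimal response to a perturbation of the zero initial value at one node decays exponentially in the graph distance. We determine what remains of this result when the state cost consists of a semidefinite quadratic coupling and local terms $|x_i|^p$ with $p>2$. We assume global exponential null-controllability and perturbations of norm at most one. On every connected graph of bounded degree, the worst-case response on a set of nodes equals, up to constant factors, a $p/(p-2)$-capacity in the product of the graph with the time axis. On $d$-dimensional grids, the worst-case decay is algebraic for $p<2+2/d$, logarithmic for $p=2+2/d$, and absent for $p>2+2/d$. The lower bounds use identical, globally Lipschitz but nonsmooth subsystems, with one cheaper input at the observed nodes. On grids with $p\ne2+2/d$, one subsystem serves for all grid sizes.

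**Keywords:** optimal control, interconnected nonlinear systems, decaying sensitivity, lower bounds, capacity

## 1. Introduction

Optimal control problems on large networks become tractable when distant subsystems can be ignored. Distributed controllers and separable approximations of optimal value functions (Sperl et al., 2026) both rely on estimates saying that a local perturbation has little effect at large graph distance, uniformly in the size of the network. It is therefore important to know which hypotheses such estimates need.

The known estimates rest on a quadratic form of nondegeneracy. Shin et al. (2022) treat graph-structured nonlinear programs near a solution that satisfies a strong second-order condition. For discrete-time linear–quadratic problems, uniform stabilizability and detectability give exponential decay of the optimal feedback (Shin et al., 2023) and of the optimal response in space and time (Zhou and Matias, 2026). Related linear results are due to Zhang et al. (2023) and Göttlich et al. (2025). The work closest to ours is Grüne and Sperl (2026), which concerns globally optimal solutions for decoupled nonlinear dynamics. It proves exponential decay around the zero solution when the cost is a positive definite quadratic form, and it asks for an extension to broader classes of costs.

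Stabilization requires much less than a quadratic lower bound. The theory of model predictive control works with costs bounded below by a comparison function (Grüne and Pannek, 2017), and non-quadratic powers of the state are sometimes chosen deliberately (Coron et al., 2020). On the other hand, Jovanović and Bamieh (2005) showed that linear platoon problems which penalize only relative positions degenerate as the platoon grows. This raises the question of how strongly each subsystem must be tied to the origin for the sensitivity to decay.

In this work, we answer this question for local state costs $|x_i|^p$ with $p>2$, a semidefinite quadratic coupling, and globally exponentially null-controllable subsystems. We bound the response by a capacity, and we show that this bound is attained up to a constant on every connected graph of bounded degree. Time enters the capacity as an additional dimension, which leads to the critical exponent $2+2/d$ on $d$-dimensional grids. In particular, for $p>4$ there are arbitrarily long chains of copies of one subsystem in which a fixed perturbation of the first node produces a response of fixed size at the last node. We also show that the estimate of Grüne and Sperl fails for every local cost that has no quadratic lower bound near the origin.

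The proofs use several known ideas. The comparison of an optimal solution with one that is switched off on part of the network is due to Grüne and Sperl (2026). We let the switching time depend on the node and average over such cuts with a power of a test function, as in the nonlinear capacity method (Mitidieri and Pohozaev, 2001). The lower bounds use a storage function (Willems, 1972), a multi-well energy in the style of Modica and Mortola (1977), and the classical duality between capacities and flows. For nonlinear potential theory on graphs, see Yamasaki (1977) and Adriani et al. (2025). The main new ingredient is a subsystem that can hand its cost-to-go to a neighbor with almost no loss.

Section 2 fixes the setting and Section 3 states the results, which are proved in Section 4. Section 5 spells out the case of a chain, and Section 6 concludes.

## 2. Setting

### 2.1 Dynamics and Norm Conventions

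The subsystems are

$$\dot x_i=f_i(x_i,u_i),\qquad i\in\mathcal V=\{1,\dots,s\},\tag{1}$$

with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $f_i(0,0)=0$. All locally square integrable controls are admissible. Solutions are assumed to exist and to be unique for all $t\ge0$.

We write $|\cdot|$ for the Euclidean norm at one node and $\|\cdot\|$ for the Euclidean norm of stacked vectors and the induced matrix norm. For $\mathcal I\subseteq\mathcal V$, the vector $x_{\mathcal I}$ is obtained from $x$ by setting the components outside $\mathcal I$ to zero, and

$$\|x_{\mathcal I}\|_{L_p}^p=\sum_{i\in\mathcal I}\int_0^\infty|x_i(t)|^p\,dt .$$

### 2.2 Optimal Control Problem

The stage cost is

$$\ell(x,u)=\sum_{i\in\mathcal V}\psi(|x_i|)+x^TQx+u^TRu .\tag{2}$$

Here $Q$ is symmetric and positive semidefinite with $\|Q\|\le M_Q$, and $R=\operatorname{diag}(R_1,\dots,R_s)$ is symmetric and positive definite with $\|R\|\le M_R$. The function $\psi$ is continuous and strictly increasing with $\psi(0)=0$, so $\ell$ is a positive definite function. The optimal control problem (OCP) is to minimize

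$$J(x_0,u)=\int_0^\infty\ell\big(x(t,x_0,u),u(t)\big)\,dt .\tag{3}$$

We denote an optimal solution by $(x^*,u^*)$. Our statements apply to every optimal solution.

Distinct nodes $i,j$ are adjacent in the graph $\mathcal G=(\mathcal V,\mathcal E)$ if $Q_{ij}\ne0$. We assume that $\mathcal G$ is connected with degrees at most $\Delta$, and we write $d_{\mathcal G}$ for the graph distance.

### 2.3 Problem Formulation

Fix $i^*\in\mathcal V$ and a nonempty set $\mathcal W\subseteq\mathcal V\setminus\{i^*\}$. A *perturbation at $i^*$* is an initial value with $x_{0,i}=0$ for all $i\ne i^*$. For $\psi(r)=r^2$ and exponentially null-controllable dynamics, Theorem 2 of Grüne and Sperl (2026) gives

$$\|x^*_{\mathcal W}\|_{L_2}\le K\rho^{\,d_{\mathcal G}(i^*,\mathcal W)}\|x_0\|,\tag{4}$$

where $K$ and $\rho<1$ depend only on $M_Q$, $M_R$ and the controllability constants. We look for the best estimate that replaces (4) when $\psi(r)=r^p$ with $p>2$. The response is measured by the local cost

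$$J^*_{\mathcal W}=\|x^*_{\mathcal W}\|_{L_p}^p+\sum_{i\in\mathcal W}\int_0^\infty u_i^*(t)^TR_iu_i^*(t)\,dt .$$

## 3. Main Results

We use the controllability assumption of Grüne and Sperl (2026), with the whole state space as the set of initial values.

**Assumption 1.** There are $C,\sigma>0$ such that for every $i\in\mathcal V$ and $\xi\in\mathbb R^{n_i}$, some control $u_i$ and its trajectory with $x_i(0)=\xi$ satisfy

$$\max\{|x_i(t)|,|u_i(t)|\}\le Ce^{-\sigma t}|\xi|\qquad\text{for all }t\ge0 .$$

For $p>2$ set

$$\beta=\frac p{p-2},\qquad\gamma=\frac{p-2}2 .$$

The *space-time graph* $\mathcal G\times\mathbb N_0$ has the vertices $q=(i,k)$, which we call *cells*. The cell $(i,k)$ is adjacent to $(i,k+1)$, and to $(j,k)$ whenever $\{i,j\}\in\mathcal E$. With the sum taken over its edges, define

$$E(v)=\sum_{q\sim q'}|v(q)-v(q')|^\beta,\qquad \operatorname{cap}(i^*,\mathcal W)=\inf_vE(v).\tag{5}$$

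The infimum runs over finitely supported functions $v$ with $v(i^*,0)=1$ and $v=0$ on $\mathcal W\times\mathbb N_0$. The indicator function of $(i^*,0)$ shows that $\operatorname{cap}(i^*,\mathcal W)\le\Delta+1$.

**Theorem 2.** *Consider an OCP (1)–(3) with $\psi(r)=r^p$, $p>2$, that satisfies Assumption 1. For every perturbation $x_0$ at $i^*$ with $\|x_0\|\le1$,*

$$J^*_{\mathcal W}\le K\min\big\{\|x_0\|^2,\ \operatorname{cap}(i^*,\mathcal W)\big\},$$

*where $K$ depends only on $p,\Delta,C,\sigma,M_Q,M_R$.*

The lower bounds hold in a narrow class of problems. We call an OCP *normalized* if it has the following properties.

- All subsystems are copies of one system $\dot x_i=f(x_i)+Bu_i$ on $\mathbb R^{\Delta+2}$, with $f$ globally Lipschitz.
- Assumption 1 holds with $\sigma=1$ and $C=C_0$, where $C_0$ is the absolute constant of Lemma 9.
- The weights satisfy $\|Q\|\le2$ and $\frac18I\preceq R\preceq I$.
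- An optimal control exists for every initial value.

**Theorem 3.** *Let $\psi(r)=r^p$, $p>2$. There is $c>0$, depending only on $p$ and $\Delta$, with the following property. Let $\mathcal G$ be any connected graph with degrees at most $\Delta$, let $i^*$ and $\mathcal W$ be as in Section 2.3, and let $0<\Phi\le c\operatorname{cap}(i^*,\mathcal W)$. Then there are a normalized OCP with graph $\mathcal G$ and a perturbation $x_0$ at $i^*$ with $\|x_0\|^2=\Phi$ such that*

$$\|x^*_{\mathcal W}\|_{L_p}^p\ge c\|x_0\|^2,\qquad\|x^*_{\mathcal W}\|_{L_2}\ge\tfrac13\|x_0\|,\qquad\|u^*_{\mathcal W}\|_{L_2}\ge\tfrac13\|x_0\| .\tag{6}$$

Thus the supremum of $J^*_{\mathcal W}$ over normalized OCPs and perturbations of norm at most $\delta\le1$ is comparable to $\min\{\delta^2,\operatorname{cap}(i^*,\mathcal W)\}$, with constants depending only on $p$ and $\Delta$. The same is true separately for the state part and the control part of $J^*_{\mathcal W}$.

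On grids the rate is explicit. For $d\in\mathbb N$ and $r\ge1$ let

$$\omega(r)=\begin{cases}r^{\,d-2/(p-2)},&2<p<2+2/d,\\ (\log(1+r))^{-d},&p=2+2/d,\\ 1,&p>2+2/d.\end{cases}$$

**Theorem 4.** *Let $\psi(r)=r^p$, $p>2$, let $\mathcal G$ be the nearest-neighbor grid $\{0,\dots,N-1\}^d$, and let $\Delta=2d$.*

*(a) Under the hypotheses of Theorem 2, $J^*_{\mathcal W}\le K\,\omega\big(d_{\mathcal G}(i^*,\mathcal W)\big)$, where $K$ depends on the same quantities as there.*

*(b) There is $c>0$, depending only on $p$ and $d$, with the following property. Let $N\ge2$ be a power of two and let $\mathcal W=\{j\}$ with $j\ne i^*$. Then there is a normalized OCP with graph $\mathcal G$ such that, for every $0<\Phi\le c\,\omega(N)$, some perturbation at $i^*$ with $\|x_0\|^2=\Phi$ satisfies (6). If $p\ne2+2/d$, the subsystem $(f,B)$ depends only on $p$ and $d$.*

Taking opposite corners for $i^*$ and $j$ shows that the rate in (a) is optimal in all three regimes. For $p>2+2/d$, no bound that is uniform in $N$ tends to zero with the distance.

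An estimate of the form (4), which is linear in $\|x_0\|$, fails under any weakening of quadratic growth at the origin.

**Proposition 5.** *Suppose that $\liminf_{r\to0}\psi(r)/r^2=0$. For every connected graph with degrees at most $\Delta$ and all nodes $j\ne i^*$, there is a normalized OCP with this graph that has arbitrarily small nonzero perturbations $x_0$ at $i^*$ with $\|x_j^*\|_{L_2}\ge\|x_0\|/3$. Its subsystem depends only on $\Delta$.*

**Remark 6 (Graphs with decay).** Let $\mathcal G_\infty$ be an infinite connected graph of bounded degree. Take for $\mathcal G$ the ball and for $\mathcal W$ the sphere of radius $r$ around $i^*$. As $r\to\infty$, the quantity (5) decreases to the $\beta$-capacity of the cell $(i^*,0)$ in $\mathcal G_\infty\times\mathbb N_0$. A graph in which single vertices have zero $\beta$-capacity is called $\beta$-parabolic. By Theorems 2 and 3, the worst-case response tends to zero if and only if $\mathcal G_\infty\times\mathbb N_0$ is $\beta$-parabolic. For $p=4$ we have $\beta=2$. Then (5) is an effective conductance, and the condition says that the simple random walk on $\mathcal G_\infty\times\mathbb N_0$ is recurrent.

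**Remark 7 (Regularity).** The vector fields in our examples are not differentiable. In Theorem 3, and in Theorem 4(b) for $p=2+2/d$, the Lipschitz constant of $f$ and the norm of $B$ depend on the instance. Neither quantity enters (4) or Theorem 2.

## 4. Proof of the main results

The upper bound is proved in Subsections 4.1 and 4.2. Subsections 4.3–4.5 construct and analyze the examples, and Subsections 4.6–4.8 complete the remaining proofs. The letter $K$ denotes constants that may change from line to line. In Subsections 4.1 and 4.2 they depend on the quantities listed in Theorem 2. Afterwards they depend at most on $p$ and $\Delta$.

### 4.1 Cutting off an optimal solution

Assume the hypotheses of Theorem 2. Applying Assumption 1 at $i^*$ and leaving all other nodes at rest gives

$$J(x_0,u^*)\le K\|x_0\|^2\le K .\tag{7}$$

Write $\ell_i^*=|x_i^*|^p+u_i^{*T}R_iu_i^*$. For a cell $q=(i,k)$ put

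$$c_q=\int_k^{k+1}\ell_i^*\,dt,\qquad a_q=\Big(\int_k^{k+1}|x_i^*|^p\,dt\Big)^{1/p}.$$

Then $a_q^p\le c_q\le K$, and $\int_k^{k+1}|x_i^*|^2dt\le a_q^2$ by Hölder's inequality.

Let $\mathcal N(q)$ be the set of cells at distance at most two from $q$. For a set $\mathcal B$ of cells, let $\partial\mathcal B$ consist of the cells $q$ for which $\mathcal N(q)$ meets both $\mathcal B$ and its complement.

**Lemma 8.** *Let $\mathcal B=\{(i,k):k\ge k_i\}$ with $k_i\in\mathbb N_0$ and $k_{i^*}\ge1$. Then*

$$\sum_{q\in\mathcal B}c_q\le K\sum_{q\in\partial\mathcal B}a_q^2 .$$

*Proof.* If $k_i=0$, put $\tau_i=0$. Otherwise let $\tau_i$ minimize $|x_i^*|$ on $[k_i-1,k_i]$. Set $\xi_i=x_i^*(\tau_i)$. In the first case $\xi_i=0$. In the second case $|\xi_i|\le a_{(i,k_i-1)}\le K$ and $(i,k_i-1)\in\partial\mathcal B$. Hence

$$\sum_i\big(|\xi_i|^2+|\xi_i|^p\big)\le K\sum_{q\in\partial\mathcal B}a_q^2 .\tag{8}$$

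Let node $i$ use $u_i^*$ until time $\tau_i$, and from then on the control of Assumption 1 for $\xi_i$. Since the dynamics are decoupled, the resulting trajectory is

$$\tilde x(t)=x^*_{\mathcal J(t)}(t)+\zeta(t),$$

where $\mathcal J(t)=\{i:t<\tau_i\}$, and $\zeta(t)$ is supported on $\mathcal I(t)=\mathcal V\setminus\mathcal J(t)$ and satisfies $|\zeta_i(t)|\le Ce^{-\sigma(t-\tau_i)}|\xi_i|$ there.

Let $\Gamma(t)$ be the set of endpoints of edges between $\mathcal I(t)$ and $\mathcal J(t)$. As $Q\succeq0$,

$$\tilde x^TQ\tilde x-x^{*T}Qx^*\le2x_{\mathcal J}^{*T}Q(\zeta-x_{\mathcal I}^*)+\zeta^TQ\zeta\le2M_Q\big(\|x_\Gamma^*\|^2+\|\zeta\|^2\big).$$

The new control cannot cost less than $u^*$. Integrating the exponential bounds therefore gives

$$\sum_i\int_{\tau_i}^\infty\ell_i^*\,dt\le2M_Q\int_0^\infty\|x^*_{\Gamma(t)}(t)\|^2dt+K\sum_i\big(|\xi_i|^2+|\xi_i|^p\big).\tag{9}$$

The left side is at least $\sum_{q\in\mathcal B}c_q$, because $\tau_i\le k_i$.

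Let $t\in[k,k+1)$, and let $i\in\mathcal I(t)$ and $j\in\mathcal J(t)$ be adjacent. Then $k_i-1\le t<k_j$, so $(i,k+1)\in\mathcal B$ and $(j,k)\notin\mathcal B$. Both $(i,k)$ and $(j,k)$ thus belong to $\partial\mathcal B$. The integral on the right of (9) is therefore at most $\sum_{q\in\partial\mathcal B}a_q^2$, and (8) completes the proof. ∎

### 4.2 Proof of Theorem 2

By (7), it suffices to show $J^*_{\mathcal W}\le KE(v)$ for every $v$ admissible in (5).

We may assume that $0\le v\le1$, since truncation does not increase $E$. We may also assume that every sequence $v(i,\cdot)$ is nonincreasing. Indeed, sorting all these sequences preserves admissibility, and it increases neither part of $E$:

- For the spatial edges, this follows by successive exchanges from the convexity inequality $|a-b|^\beta+|a'-b'|^\beta\le|a-b'|^\beta+|a'-b|^\beta$, valid for $a\ge a'$ and $b\ge b'$.
- For the temporal edges, each gap between consecutive values of the sorted sequence is crossed by some step of the original sequence, and $r\mapsto r^\beta$ is superadditive.

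Put $\chi=1-v$. For $0<\vartheta<1$, the set $\{q:\chi(q)^\beta>\vartheta\}$ satisfies the hypotheses of Lemma 8. Integrating the lemma over $\vartheta$ yields

$$\sum_q\chi(q)^\beta c_q\le K\sum_qa_q^2\Big(\max_{\mathcal N(q)}\chi^\beta-\min_{\mathcal N(q)}\chi^\beta\Big)\le K\sum_qa_q^2\big(\chi(q)^{\beta-1}o_q+o_q^\beta\big),$$

where $o_q=\max_{\mathcal N(q)}\chi-\min_{\mathcal N(q)}\chi$.

The exponents $p/2$ and $\beta$ are conjugate, and $(\beta-1)p/2=\beta$. Young's inequality and $a_q\le K$ bound the right side by

$$\tfrac12\sum_q\chi(q)^\beta a_q^p+K\sum_qo_q^\beta .$$

The first term is finite and can be absorbed on the left, because $a_q^p\le c_q$. Each $o_q$ is at most a sum of four absolute increments of $v$ along edges within $\mathcal N(q)$. Since the degrees are bounded, $\sum_qo_q^\beta\le KE(v)$. Finally, $\chi=1$ on $\mathcal W\times\mathbb N_0$, so

$$J^*_{\mathcal W}\le\sum_q\chi(q)^\beta c_q\le KE(v).\qquad∎$$

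### 4.3 A subsystem that stores a load

Each subsystem in our examples carries a scalar *load*. It can remove load at a price proportional to the amount, or pass load to a neighbor. Removal is cheaper on $\mathcal W$, so it pays to send load there whenever the transport is cheap enough.

Let

$$g(y)=\operatorname{dist}\big(y,\{0\}\cup\{\pm2^l:l\in\mathbb Z\}\big),\qquad G(y)=\int_0^yg(r)\,dr .$$

The function $g$ is even and $1$-Lipschitz with $0\le g(y)\le|y|$. The function $G$ is odd and strictly increasing. Summing the areas of the triangles under $g$ gives

$$G(2y)=4G(y),\qquad G(2^l)=\frac{4^l}{12},\qquad\frac{y^2}{48}\le|G(y)|\le\frac{y^2}2 .\tag{10}$$

Between $-y'$ and $y$ we have $g\le\frac12\big(g(y)+g(y')+|y+y'|\big)$. With Young's inequality this shows

$$G(y)+G(y')=\int_{-y'}^yg(r)\,dr\le(y+y')^2+\tfrac14\big(g(y)^2+g(y')^2\big).\tag{11}$$

Fix $\varepsilon\in(0,1]$ and a $1$-Lipschitz function $h:\mathbb R\to[0,\infty)$ that vanishes at zero and is nondecreasing on $[0,\infty)$. The subsystem has the state $(z,w,y_1,\dots,y_\Delta)$ and the inputs $u_0,\dots,u_\Delta$. We call $y_1,\dots,y_\Delta$ its *ports*. With

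$$F=\tfrac12h(w)^2+\sum_{k=1}^\Delta G(y_k),\qquad H=\varepsilon\Big(\tfrac12h(w)^2+\sum_{k=1}^\Delta|G(y_k)|\Big),$$

the dynamics are

$$\varepsilon\dot w=u_0-h(w),\qquad\varepsilon\dot y_k=u_k-g(y_k),\qquad\dot z=-F\,\frac{\sqrt{z^2+H}}{2z^2+H},\tag{12}$$

where $\dot z=0$ if $z=H=0$.

Regard the right side of the last equation as a function of $(z,h(w),y)$. It is locally Lipschitz away from the origin, and by (10) it doubles when its argument is doubled. It is therefore globally Lipschitz. Hence (12) has the form $\dot x_i=f(x_i)+Bu_i$ with $f$ globally Lipschitz and $f(0)=0$.

The load is

$$S=z\sqrt{z^2+H},\qquad\text{so that}\qquad z^2\le|S|\le z^2+H .$$

It is a locally Lipschitz function of $(z,H)\in\mathbb R\times[0,\infty)$. Away from $(0,0)$ we have $\partial_zS=(2z^2+H)/\sqrt{z^2+H}$ and $|\partial_HS|\le\frac12$. Consequently, along every trajectory,

$$|\dot S+F|\le\tfrac12|\dot H|\qquad\text{almost everywhere.}\tag{13}$$

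This also holds on the set of times where $z=H=0$, because $S=F=0$ there.

A *rest state* is a state with $w=0$ and $y=0$. It is determined by its load $S=z|z|$.

**Lemma 9.** *The following statements hold with absolute constants.*

*(a) A rest state with load $S_0$ can be steered in time $4$ to the rest state with load $S_0-\eta$, for any $\eta\in\mathbb R$. Along the way, $w=0$ and $|y|^2+|u|^2+|S-S_0|\le K|\eta|$.*

*(b) System (12) satisfies Assumption 1 with $\sigma=1$ and a constant $C=C_0$.*

*Proof.* (a) Let $\eta\ge0$; the other sign is symmetric. Choose the control so that $y_1$ rises linearly from $0$ to $b\ge0$ on $[0,1]$, equals $b$ on $[1,3]$, and returns linearly to $0$ on $[3,4]$. Keep $w$ and the other ports at zero. Then $|u|\le2b$ and

$$2G(b)\le\int_0^4F\,dt\le4G(b),\qquad\tfrac12\int_0^4|\dot H|\,dt=\varepsilon G(b).$$

By (13), $S_0-S(4)\ge G(b)$ and $|S(t)-S_0|\le5G(b)$. The value $S_0-S(4)$ depends continuously on $b$ and vanishes for $b=0$. It therefore equals $\eta$ for some $b$ with $G(b)\le\eta$, and (10) gives $b^2\le48\eta$.

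(b) Starting from a state $\xi$, move $(w,y)$ linearly to zero in unit time. During this motion $|u|\le2|\xi|$ and $|F|,H,|\dot H|\le|\xi|^2$. Hence $z^2\le|S|\le K|\xi|^2$ by (13). Now remove the load using (a). State and control are bounded by $K|\xi|$ and vanish after time $5$. ∎

Given $\mathcal G$ and $\mathcal W$, place a copy of (12) at every node. At node $i$, assign a separate port to each neighbor $j$ and denote it by $y_{i\to j}$. Define $Q$ by

$$x^TQx=\sum_{\{i,j\}\in\mathcal E}(y_{i\to j}+y_{j\to i})^2+\sum_{\text{unassigned ports}}y_{i,k}^2 .$$

Put $R_i=\operatorname{diag}(\frac18,1,\dots,1)$ for $i\in\mathcal W$, where the weight $\frac18$ belongs to $u_{i,0}$, and put $R_i=I$ otherwise. Then $\|Q\|\le2$, and the graph of $Q$ is $\mathcal G$.

Optimal controls exist for every $\psi$ and every initial value. Indeed, the proof of Lemma 9(b) gives a control of finite cost, and a minimizing sequence has a subsequence that converges weakly in $L_2$. The primitives of these controls converge locally uniformly, and by Gronwall's lemma so do the trajectories. Fatou's lemma and weak lower semicontinuity of the norm show that the limit is optimal. The OCP is thus normalized.

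From now on, $x_0$ is the perturbation with $z_{i^*}=\sqrt\Phi$ and all other coordinates zero. Its total load is $\Phi=\|x_0\|^2>0$.

### 4.4 Cheap controls must act on $\mathcal W$

The next lemma spares us from computing the optimal solution. It will suffice to exhibit one control of cost at most $\Phi/2$.

**Lemma 10.** *Every control with $J(x_0,u)\le\Phi/2$ satisfies*

$$Z:=\sum_{i\in\mathcal W}\int_0^\infty h(w_i)^2\,dt\ge\frac\Phi8 .$$

*Moreover, $\|x_{\mathcal W}\|_{L_2}^2\ge Z$ and $\|u_{\mathcal W}\|_{L_2}^2\ge Z$.*

*Proof.* Since the cost is finite, $x(t)\to0$ along a sequence of times tending to infinity. We integrate up to these times and pass to the limit. Put

$$\pi_{i,0}=h(w_i),\quad\nu_{i,0}=\varepsilon|\dot w_i|,\qquad\pi_{i,k}=g(y_{i,k}),\quad\nu_{i,k}=\varepsilon|\dot y_{i,k}|\quad(k\ge1).$$

In $u_{i,k}^2=(\varepsilon\dot y_{i,k}+g(y_{i,k}))^2$, the mixed term is the derivative of $2\varepsilon G(y_{i,k})$ and integrates to zero. The same applies to $k=0$ with a primitive of $h$. Hence

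$$\int_0^\infty u_{i,k}^2\,dt=\int_0^\infty\big(\pi_{i,k}^2+\nu_{i,k}^2\big)\,dt .\tag{14}$$

Together with $h(w)\le|w|$, this proves the last assertion.

Apply (11) to each edge, and with $y'=0$ to each unassigned port. This gives $\sum_iF_i\le x^TQx+\frac12\sum_{i,k}\pi_{i,k}^2$. We also have $|\dot H_i|\le\sum_k\pi_{i,k}\nu_{i,k}$. The total load goes from $\Phi$ to $0$, so (13) yields

$$\Phi\le\int_0^\infty\Big(x^TQx+\tfrac12\sum_{i,k}\pi_{i,k}(\pi_{i,k}+\nu_{i,k})\Big)dt .$$

Since $\frac12\pi(\pi+\nu)\le\pi^2+\nu^2$, identity (14) shows that $x^TQx$ and the inputs of weight one together contribute at most $J(x_0,u)\le\Phi/2$. The remaining inputs satisfy

$$\sum_{i\in\mathcal W}\int_0^\infty(\pi_{i,0}+\nu_{i,0})^2dt\le2\sum_{i\in\mathcal W}\int_0^\infty u_{i,0}^2\,dt\le16J(x_0,u)\le8\Phi .$$

The Cauchy–Schwarz inequality now gives $\Phi/2\le\frac12\sqrt{8\Phi Z}$, that is, $Z\ge\Phi/8$. ∎

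### 4.5 Transport of the load

A *schedule* on $[0,T]$ is a finite family of *pulses*. Each pulse has an interval $I\subseteq[0,T]$ of length $|I|\ge2\varepsilon$, a height $b>0$ and a rate $\phi$. There are two kinds.

- A *transfer* from a node $i$ to a neighbor $j$ has a height $b=2^l$, $l\in\mathbb Z$, and the rate $\phi=G(b)=b^2/12$.
- A *discharge* at a node $i\in\mathcal W$ has an arbitrary height and the rate $\phi=h(b)^2/2$.

Transfers on the same edge may not overlap in time, and neither may discharges at the same node. The possible transfer rates form a geometric progression with ratio $4$.

Given initial values $D_i(0)$, a schedule defines *nominal loads* $D_i(t)$. During its interval, a transfer moves nominal load from $i$ to $j$ at rate $\phi$, and a discharge removes it from $i$ at rate $\phi$. Let $P_i$ be the sum of the rates of all pulses involving $i$, and let $\phi_i(t)$ be the sum of the rates of those that are active at time $t$.

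**Lemma 11.** *For every schedule, some control steers the rest states with loads $D_i(0)$ to the rest states with loads $D_i(T)$ in time $T+4$, in such a way that*

$$\int_0^{T+4}\big(x^TQx+u^TRu\big)dt\le\tfrac14\sum_{\rm discharges}\big(\phi|I|+\varepsilon b^2\big)+K\varepsilon\sum_iP_i,$$

$$|x_i(t)|^2\le w_i(t)^2+K\big(|D_i(t)|+\phi_i(t)+\varepsilon P_i\big).$$

*Here $0\le w_i\le b$ during a discharge of height $b$ at $i$, and $w_i=0$ otherwise. The constant $K$ is absolute.*

*Proof.* For an interval $I$ let $\chi_I(t)=\min\{1,\operatorname{dist}(t,\mathbb R\setminus I)/\varepsilon\}$. During a transfer set $y_{i\to j}=b\chi_I$ and $y_{j\to i}=-b\chi_I$. During a discharge set $w_i=b\chi_I$. At all other times in $[0,T]$ these coordinates are zero, and so are the unassigned ports. Through (12), this determines the control on $[0,T]$, and $x^TQx=0$ there.

As in (14), the mixed terms in the control energy integrate to zero over each pulse. Since $g(\pm b)=0$ for a transfer, it uses control energy only on its two ramps of length $\varepsilon$. This energy is at most $4\varepsilon b^2=48\varepsilon\phi$ at each of its two ports. The control cost of a discharge is at most $\frac18(2\varepsilon b^2+2\phi|I|)$.

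The contributions of a pulse to $F_i$ and to $-\dot D_i$ agree outside its ramps and differ by at most $\phi$ on them. Its contribution to $\frac12\int|\dot H_i|\,dt$ is at most $\varepsilon\phi$. Hence (13) gives

$$|S_i(t)-D_i(t)|\le3\varepsilon P_i\qquad\text{on }[0,T].$$

The state bound on $[0,T]$ follows from $z_i^2\le|S_i|$ and $|y_i|^2\le12\phi_i$.

On $[T,T+4]$ apply Lemma 9(a) at every node with $\eta=S_i(T)-D_i(T)$. This reaches the required loads and respects the state bound. Since $Q$ involves only the ports, it adds at most $K\varepsilon\sum_iP_i$ to the integral. ∎

For $\psi(r)=r^p$ we use

$$h(w)=\min\big\{\tfrac2p|w|,\ \lambda|w|^{p/2}\big\}$$

with a parameter $\lambda\ge1$. This function is $1$-Lipschitz. There is $\phi_\lambda>0$, depending only on $p$ and $\lambda$, such that a discharge of rate $\phi\le\phi_\lambda$ has the height $b=(2\phi/\lambda^2)^{1/p}$.

Suppose that all discharges have such rates, and let $\Lambda=\sum_{\rm discharges}\phi|I|$ be the discharged amount. Then $\sum_i\int w_i^p\,dt\le2\Lambda/\lambda^2$. The total cost of the control in Lemma 11 is therefore at most

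$$\Big(\frac14+\frac K{\lambda^2}\Big)\Lambda+\frac\varepsilon4\sum_{\rm discharges}b^2+K\sum_i\Big(\varepsilon P_i+\int_0^{T+4}\big(|D_i|+\phi_i+\varepsilon P_i\big)^{p/2}dt\Big),\tag{15}$$

where $K$ depends only on $p$.

Moreover, $h(w)^2\le\lambda^2|w|^p$. If some control has cost at most $\Phi/2$, Lemma 10 applies to every optimal solution and gives (6) for any $c\le1/(8\lambda^2)$. It remains to construct such controls.

### 4.6 Proof of Theorem 3

We first construct a flow in the space-time graph. Fix an integer $T\ge s^\beta$ and consider the subgraph of cells $(i,k)$ with $k<T$. Let $v$ minimize the energy $E$ on this finite graph subject to $v(i^*,0)=1$ and $v(i,k)=0$ for $i\in\mathcal W$. By truncation we may take $0\le v\le1$. Let $\kappa>0$ be the minimum.

Every node is joined to $\mathcal W$ by a path with fewer than $s$ edges. Hölder's inequality along these paths gives $\sum_{i,k}v(i,k)^\beta\le s^\beta\kappa$. Hence $\sum_iv(i,k)^\beta\le\kappa$ for some $k<T$. Replacing $v$ by zero at all later times gives an admissible function in (5), and so

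$$\operatorname{cap}(i^*,\mathcal W)\le2\kappa .\tag{16}$$

For adjacent cells of the finite graph, use the minimizer $v$ to define

$$\theta(q,q')=\kappa^{-1}|v(q)-v(q')|^{\beta-1}\operatorname{sgn}\big(v(q)-v(q')\big),\qquad\operatorname{div}\theta(q)=\sum_{q'\sim q}\theta(q,q').$$

By minimality, $\operatorname{div}\theta=0$ at all unconstrained cells. Since $v\ge0$, we have $\operatorname{div}\theta(i,k)\le0$ for $i\in\mathcal W$. Summation by parts gives $\operatorname{div}\theta(i^*,0)=\sum_qv(q)\operatorname{div}\theta(q)=1$. Thus $\theta$ is a unit flow from $(i^*,0)$ to the cells over $\mathcal W$, and

$$\sum_{q\sim q'}|\theta(q,q')|^{p/2}=\kappa^{1-p/2}=\kappa^{-\gamma}.\tag{17}$$

We turn $\Phi\theta$ into a schedule on $[0,T]$.

- If $\eta=\Phi\theta((i,k),(j,k))>0$, choose a transfer rate $\phi\in[\eta,4\eta)$ and transfer from $i$ to $j$ during $[k,k+\eta/\phi]$.
- If $i\in\mathcal W$ and $\operatorname{div}\theta(i,k)<0$, discharge at $i$ during $[k,k+1]$ with the rate $-\Phi\operatorname{div}\theta(i,k)\le\Phi$.

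This schedule does not depend on $\varepsilon$ and is admissible for $\varepsilon\le1/8$. Start from the loads of $x_0$. By induction, the divergence conditions give $D_i(k+1)=\Phi\theta((i,k),(i,k+1))$ for $k<T-1$, and $D_i(T)=0$. In particular $\Lambda=\Phi$, and for $k<t<k+1$,

$$|D_i(t)|+\phi_i(t)\le K\Phi\sum_{q'\sim(i,k)}\big|\theta((i,k),q')\big| .$$

The control of Lemma 11 ends at the origin, and we extend it by zero. Suppose that $\Phi\le\phi_\lambda$. By (16) and (17), the bound (15) converges as $\varepsilon\to0$ to a number not exceeding

$$\Phi\left(\frac14+\frac K{\lambda^2}+K\Big(\frac\Phi{\operatorname{cap}(i^*,\mathcal W)}\Big)^\gamma\right).$$

Choose $\lambda$ with $K/\lambda^2\le1/16$. Then choose $c\le1/(8\lambda^2)$ with $Kc^\gamma\le1/16$ and $c(\Delta+1)\le\phi_\lambda$. For $\Phi\le c\operatorname{cap}(i^*,\mathcal W)$ the limit is at most $3\Phi/8$. For sufficiently small $\varepsilon$ the cost is therefore at most $\Phi/2$, and (6) follows. ∎

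### 4.7 Proof of Theorem 4

(a) Let $r=d_{\mathcal G}(i^*,\mathcal W)$ and $A=\sum_{l=1}^rl^{-d\gamma}$. Call $d_{\mathcal G}(i^*,i)+k$ the level of the cell $(i,k)$. Let $v$ equal $1$ at level $0$, drop by $l^{-d\gamma}/A$ from level $l-1$ to level $l$ for $1\le l\le r$, and vanish from level $r$ on. This function is admissible in (5).

At most $Kl^d$ edges join the levels $l-1$ and $l$. Since $\gamma\beta=1+\gamma$,

$$\operatorname{cap}(i^*,\mathcal W)\le KA^{-\beta}\sum_{l=1}^rl^{\,d-d\gamma\beta}=KA^{-1/\gamma}\le K\omega(r).$$

The claim follows from Theorem 2.

(b) We spread the load evenly over the grid, collect it at $j$, and discharge it there. Write $N=2^L$ and $\alpha=1-d\gamma$, so that $\alpha=0$ exactly when $p=2+2/d$. For $0\le l<L$ choose

$$(\varepsilon,t_l)=\begin{cases}(1,\ 2^{\alpha(L-l)/2}),&\alpha>0,\\(1/L,\ 1),&\alpha=0,\\(1,\ 2^{-\alpha l/2}),&\alpha<0.\end{cases}$$

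In each case $t_l\ge1$ and

$$\varepsilon\sum_lt_l^{-1}\le K,\qquad\sum_l2^{\alpha l}t_l\le K\omega(N)^{-\gamma}.\tag{18}$$

Let $M\ge2$ be a constant to be fixed below.

*Spreading.* For $l=0,\dots,L-1$, pass from the dyadic cube of side $2^l$ containing $i^*$ to that of side $2^{l+1}$ by doubling one side at a time. Consider one such step, from a box $\mathcal C$ to a box $\mathcal C'$, and put $\eta=\Phi/|\mathcal C'|\le2^{-dl}\Phi$. Before the step, each node of $\mathcal C$ has load $2\eta$. After it, each node of $\mathcal C'$ is to have load $\eta$.

Choose a transfer rate $\phi$ with $\tau:=\eta/\phi\in[Mt_l,4Mt_l)$. On each line of $\mathcal C'$ in the doubled direction, number the nodes consecutively by $1,\dots,2^{l+1}$, so that the first $2^l$ lie in $\mathcal C$. For $k=1,\dots,2^l$, move load at rate $\phi$ along all edges from node $k$ to node $k+2^l$ during the time slot $[(k-1)\tau,k\tau]$. All lines are treated simultaneously. This produces the required loads at time $2^l\tau$.

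The edge from $a$ to $a+1$ is active in the slots $k$ with $a-2^l<k\le a$. These slots are consecutive, so each edge carries a single pulse, of length at least $\tau\ge2$. For $i\in\mathcal C'$ we therefore have

$$\phi_i\le P_i\le2\phi\le\eta,\qquad0\le D_i\le2\eta,$$

and all other nodes stay at the origin. By (15), the step costs at most

$$K|\mathcal C'|\big(\varepsilon\phi+2^l\tau\,\eta^{1+\gamma}\big)\le K\Phi\Big(\frac\varepsilon{Mt_l}+M2^{\alpha l}t_l\,\Phi^\gamma\Big).$$

*Collecting.* Take the corresponding schedules for $j$ in place of $i^*$. Reverse their order, the time within each of them, and the direction of every transfer. They move the uniform load to $j$ and obey the same bounds. By (18), spreading and collecting together cost at most

$$K\Phi\Big(M^{-1}+M\big(\Phi/\omega(N)\big)^\gamma\Big).\tag{19}$$

*Discharging.* Use one discharge at $j$ with rate $\phi=\lambda\Phi^{1+\gamma}$ and duration $T=\Phi/\phi$. If $\Phi$ is small in terms of $p$ and $\lambda$, then $T\ge2$ and $\phi\le\phi_\lambda$. We have $b^2=(2/\lambda)^{2/p}\Phi$ and $T\Phi^{p/2}=\Phi/\lambda$. By (15), this step costs at most

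$$\Phi\Big(\tfrac14+K\lambda^{-2/p}+K\lambda\Phi^\gamma\Big).\tag{20}$$

It ends at the origin, where we stay.

First choose $M$ and $\lambda$ large, and then choose $c\le1/(8\lambda^2)$ small, all in terms of $p$ and $d$. Since $\omega(N)\le1$, the sum of (19) and (20) is then at most $\Phi/2$ for all $\Phi\le c\,\omega(N)$, and (6) follows. The subsystem depends only on $p$, $d$, $\lambda$ and $\varepsilon$, and $\varepsilon=1$ unless $p=2+2/d$. ∎

### 4.8 Proof of Proposition 5

Take $\mathcal W=\{j\}$, $\varepsilon=1$ and $h(w)=|w|$, and let $r=d_{\mathcal G}(i^*,j)$. Given $\Phi>0$ and $M\ge2$, choose a transfer rate $\phi$ with $T=\Phi/\phi\in[M,4M)$. During $[0,T]$, transfer at rate $\phi$ along every edge of a shortest path from $i^*$ to $j$, and discharge at $j$ at the same rate.

On the path we have $P_i\le2\phi$ and $0\le D_i\le\Phi$, and the discharge has $b^2=2\phi$. Lemma 11 yields a control that reaches the origin at a cost of at most

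$$\frac\Phi4+\frac{K(r+1)}M\,\Phi+(r+1)(4M+4)\,\psi\big(K\sqrt\Phi\big).$$

Choose $M$ so that the second term is at most $\Phi/8$. By the hypothesis on $\psi$, there are arbitrarily small $\Phi$ for which the third term is at most $\Phi/8$ as well. For these values, Lemma 10 gives $\|x_j^*\|_{L_2}^2\ge\Phi/8$. ∎

## 5. Example

Consider a chain, which is the graph of the vehicle example in Grüne and Sperl (2026). The subsystem (12) then has four states $x_i=(z_i,w_i,y_i^-,y_i^+)$ and three inputs. For $i^*=1$ and $\mathcal W=\{s\}$, the stage cost is

$$\ell(x,u)=\sum_{i=1}^s|x_i|^p+\sum_{i=1}^{s-1}(y_i^++y_{i+1}^-)^2+(y_1^-)^2+(y_s^+)^2+\|u\|^2-\tfrac78u_{s,0}^2 .$$

Let $s$ be a power of two. Theorem 4 gives the following orders for the supremum of $\|x_s^*\|_{L_p}^p$ over normalized OCPs and perturbations of norm at most one.

| Exponent | Worst-case response at the last node |
|---|---|
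| $2<p<4$ | $s^{-(4-p)/(p-2)}$ |
| $p=4$ | $1/\log s$ |
| $p>4$ | $1$ |

For $p=6$, say, there are one subsystem and one number $\delta_0>0$ such that the perturbation $z_1(0)=\delta\in(0,\delta_0]$ gives $\|x_s^*\|_{L_2}\ge\delta/3$ for all these $s$. This happens although the total state cost of the intermediate nodes is at most $\delta^2/2$, however many of them there are.

The threshold $p=4$ can be read off from Subsection 4.7. A load $\Phi$ spread over $n$ nodes causes a state cost of order $n(\Phi/n)^{p/2}$ per unit time. Doubling $n$ takes a time of order $n$, apart from the factors $t_l$. The resulting costs $\Phi^{p/2}n^{2-p/2}$ are summable over dyadic $n$ exactly when $p>4$.

## 6. Conclusion

We determined the worst-case sensitivity of the zero solution for decoupled, globally exponentially null-controllable subsystems with local state cost $|x_i|^p$, $p>2$, and semidefinite quadratic coupling. For perturbations of norm at most one on graphs of bounded degree, it is comparable to a space-time capacity. Exponential decay of the form (4) needs a quadratic lower bound on the local cost near the origin, and on $d$-dimensional grids a weaker uniform decay survives exactly for $p\le2+2/d$.

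Two questions remain open. The first is whether a fixed smooth subsystem can attain these rates. The second is whether the logarithmic rate at the critical exponent can be attained with a Lipschitz constant that is independent of the grid.
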